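# CRUMB: Counterfactual Diagnosis of Arbitrary Black-Box Alarms under Gaussian Mean Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

When a black-box monitoring model raises an alarm, a diagnosis should say which features have to change, and by how much, for the observation to be accepted as normal. For worst-case observations, finding the sparsest such correction is intractable even when the model is monotone. We show that good corrections can be found efficiently for *every* detector under the mean-shift model of statistical process monitoring. In this model the observation is a Gaussian in-control vector with known mean and covariance, plus an unknown fixed shift.

Let $d$ be the dimension and $\alpha$ the false alarm rate. First, given any closed convex set containing the shift, $\mathrm{poly}(d,1/\varepsilon)$ model evaluations and convex projections yield a correction in that set which clears the alarm with probability at least $1-\alpha-\varepsilon$. Second, if at most $k$ features are shifted, by any amounts, the same success probability is attained by changing $O(k\varepsilon^{-1}\sqrt{\kappa\log(2d\kappa/\varepsilon)})$ features, using $\mathrm{poly}(k,\kappa,1/\varepsilon,\log d)$ evaluations. Here $\kappa$ is the largest variance inflation factor. Third, on some instances of this model, any method that selects its evaluation points in one batch, as LIME and BREAD do, needs $e^{\Omega(k)}$ evaluations or must change $\Omega(d)$ features.

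## 1 Introduction

Statistical process monitoring (SPM) increasingly relies on learned detectors whose normal regions have no usable description. After an alarm, an engineer needs to know what keeps the observation outside that region. A model-agnostic diagnosis must answer this from a limited number of evaluations of the detector.

Qiu et al. (2026) proposed BREAD, which fits one linear surrogate to samples around the anomaly and around a normal reference point. They prove that its coefficients concentrate on the shifted features as the shift tends to infinity. Their theorem assumes that the reference agrees with the anomaly on every unshifted feature. A noisy observation differs from the baseline mean in all features, so such a reference is not available. The authors list the choice of reference, multi-modal baselines and the selection of a feature subset as open directions.

These directions lead to one question. *Can we compute a normal point that differs from the anomaly by about as little as the fault did?* Such a point is a counterfactual explanation. It selects a subset of features, and one evaluation of the detector verifies it.

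An example shows the difficulty. A detector watches two hidden groups of features. It signals when more than $5/8$ of the first group, or more than $3/4$ of the second, read above their baseline. A fault raises both groups by one standard deviation. The shifted features cannot be picked out from their readings when there are many other features. Moreover, a perturbation chosen in advance almost never trips the second test without tripping the first. The second group is therefore invisible to a single surrogate, and correcting the first group leaves the alarm on.

We propose Counterfactual Repair Using a Martingale Bridge (CRUMB). It splits the one anomalous observation into many independent weak observations. It then walks from the baseline towards the anomaly, refitting a local surrogate after each step. For a known Gaussian baseline and an unknown fixed shift, our contributions are the following.

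- For every detector, covariance and convex cost, polynomially many evaluations and convex minimisations give a correction that is as good in expectation as removing the true shift, up to an additive $\varepsilon$ (Theorem 3.2).
- For every detector, a shift in $k$ features can be corrected with probability $1-\alpha-\varepsilon$ by changing $\tilde O(k\sqrt\kappa/\varepsilon)$ features. The number of evaluations is polynomial in $k$, $\kappa$ and $1/\varepsilon$, and polylogarithmic in $d$ (Theorem 3.4).
- Sequential refitting is necessary. No method with a bounded number of rounds of evaluations has the sparse guarantee, even for independent features (Theorem 3.5).

Section 2 discusses earlier work. Section 3 presents the method and the theorems, Section 4 treats other baselines, and Section 5 states the limitations. The main proofs are in the appendices.

## 2 Related Work

Classical diagnosis methods use the algebraic form of the chart or of the data model. Examples are the $T^2$ decomposition (Mason et al., 1995), reconstruction-based contributions (Alcala and Qin, 2009) and lasso diagnosis (Zou et al., 2011). LIME (Ribeiro et al., 2016), KernelSHAP (Lundberg and Lee, 2017) and BREAD apply to any detector, but do not guarantee that changing the top-ranked features removes the alarm.

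Counterfactual explanations (Wachter et al., 2018) ask for exactly this, and have been applied to anomaly detectors (Vo et al., 2026). They are computationally hard in many settings (Artelt et al., 2026). The closest black-box guarantee is that of Blanc et al. (2022). For a monotone model of sensitivity $S$, they find a sparsest counterfactual, of size $\Delta$, with $S^{O(\Delta)}\log d$ queries, and show that $S^{\Omega(\Delta)}$ are needed. We assume nothing about the model and avoid the exponential dependence. In exchange, the observation is random and our benchmark is the true fault.

The closest techniques come from computational concentration of measure (Mahloujifar and Mahmoody, 2019; Etesami et al., 2020; Beigi et al., 2025). These works move a sample from a *known* product measure into a set of probability $p$. They change $O(\sqrt{d\log(1/p)})$ coordinates or, for Gaussians, move a Euclidean distance $O(\sqrt{\log(1/p)})$. We borrow their idea of steering a conditional expectation, which goes back to Lichtenstein et al. (1989). Our sample comes from an *unknown* shifted law with correlated features, and our bounds are in terms of that shift. Etesami et al. also prove a non-adaptive lower bound for their problem.

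We use several other known ideas. The splitting step is Gaussian data thinning (Neufeld et al., 2024), a discrete form of the bridge behind stochastic localisation (Eldan, 2013). Opposing an unobserved drift is extremal aiming (Krasovskii and Subbotin, 1988). The sparse method uses reflection coupling (Lindvall and Rogers, 1986). The lower bound uses layers in the manner of Nemirovski (1994) and Balkanski and Singer (2018).

## 3 Proposed Method

### 3.1 Problem Description

Let $f:\mathbb R^d\to\{0,1\}$ be a measurable detector, where $1$ denotes an alarm. Its input may be one observation or a stacked window of observations. We can evaluate $f$ at any point and know nothing else about it.

**Assumption 3.1 (Mean shift).** The observation is
$$t^*=t_{\rm ref}+X+\mu,\qquad X\sim\mathcal N_d(0,\Sigma),$$
where $t_{\rm ref}$ and $\Sigma\succ0$ are known. The unknown shift $\mu$ and the detector $f$ are arbitrary, but are fixed before $X$ is drawn.

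The false alarm rate is $\alpha=\mathbb E f(t_{\rm ref}+X)$. A correction $\nu$ *clears the alarm* if $f(t^*-\nu)=0$. The true shift does so with probability $1-\alpha$.

Probabilities are over $X$ and the method's own randomness. If the fault is detected with probability $\beta$, a failure probability conditional on the alarm is at most $1/\beta$ times the unconditional one. We assume exact real arithmetic.

From now on we translate so that $t_{\rm ref}=0$. Write
$$\Omega=\Sigma^{-1},\qquad \|u\|=(u^\top\Omega u)^{1/2},\qquad \kappa=\max_j\Sigma_{jj}\Omega_{jj}\ge1,$$
and let $\|u\|_0$ be the number of non-zero entries of $u$. The symbol $G$ denotes a fresh $\mathcal N_d(0,\Sigma)$ vector.

### 3.2 Framework

Fix $n\ge2$. Draw independent $\xi_1,\dots,\xi_n\sim\mathcal N_d(0,\Sigma/n)$, with average $\bar\xi$, and put
$$W_i=t^*/n+\xi_i-\bar\xi.\tag{1}$$
These pieces sum to $t^*$ and are independent $\mathcal N_d(\mu/n,\Sigma/n)$ vectors (Lemma B.1). CRUMB reads them one at a time. The running estimate $\bar\mu_i=(n/i)(W_1+\dots+W_i)$ has law $\mathcal N_d(\mu,(n/i)\Sigma)$.

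From each piece the method subtracts a share of a current guess $v_i$:
$$R_0=0,\qquad R_{i+1}=R_i+W_{i+1}-v_i/n.\tag{2}$$
Thus $R_n=t^*-\bar v$, where $\bar v$ is the average of $v_0,\dots,v_{n-1}$. For a measurable $F:\mathbb R^d\to[0,1]$, define
$$S_iF(z)=\mathbb E F(z+\sqrt{s_i}\,G),\qquad s_i=1-i/n.$$
The quantity $S_if(R_i)$ is the alarm probability if the remaining pieces were fault-free and left uncorrected. It starts at $\alpha$ and ends at $f(R_n)$.

If $F$ and $v_i$ are chosen before $W_{i+1}$ is read, then
$$\mathbb E\big[S_{i+1}F(R_{i+1})\mid\text{past}\big]=S_iF\big(R_i+(\mu-v_i)/n\big).\tag{3}$$
On average, therefore, the noise contributes nothing. To first order, the alarm probability rises by $\nabla S_if(R_i)^\top(\mu-v_i)/n$. The two variants of CRUMB control this term in different ways.

**Convex variant.** If $v_i$ is the admissible shift that points furthest along the gradient, the term is non-positive whatever $\mu$ is. We use a regularised form of this choice for a convex cost $c$. For $1\le i<n$, compute
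$$\hat g_i=\frac1{m\sqrt{s_i}}\sum_{l=1}^m f(R_i+\sqrt{s_i}\,G_l)\,\Omega G_l,\tag{4}$$
$$v_i=\arg\min_v\Big\{c(v)-\hat g_i^\top v+\frac{\|v-\bar\mu_i\|^2}{2(n-i)}\Big\}.\tag{5}$$
The vector $\hat g_i$ estimates the slope of a LIME-type linear surrogate around $R_i$. The first guess is allowed to use $W_1$:
$$v_0=\arg\min_v\Big\{c(v)+\frac{\|v-\bar\mu_1\|^2}{2\sqrt{nd}}\Big\}.\tag{6}$$
The output is $\nu=\bar v$.

**Sparse variant.** An average of sparse guesses need not be sparse, so here we make the gradient small instead. The guesses $v_i$ only remove clearly visible shifts, by soft-thresholding $\bar\mu_i$.

The method also maintains a random *repair rule* $\Gamma:\mathbb R^d\to\mathbb R^d$, initially the identity, which will be applied to $R_n$. For a price $\lambda$ per changed feature, its loss is
$$F_\Gamma(w)=\mathbb E\min\big\{1,\ f(\Gamma(w))+\lambda\|\Gamma(w)-w\|_0\big\},$$
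where the expectation is over the coins of $\Gamma$. Let $\psi$ clip its argument to $[-L,L]$. At stage $i$, define
$$u_j(w)=\frac{(\Omega(w-R_i))_j}{\sqrt{s_i\Omega_{jj}}},\qquad b_j=\mathbb E\big[F_\Gamma(w)\,\psi(u_j(w))\big],\quad w\sim\mathcal N_d(R_i,s_i\Sigma).\tag{7}$$
Apart from the clipping, the *slope* $b_j$ is a standardised partial derivative of $S_iF_\Gamma$. All $d$ slopes can be estimated from the same $m$ evaluations of $f$.

If an estimated slope is large, with sign $\sigma$, we replace $\Gamma$ by $\Gamma\circ T$. The map $T$ reflects feature $j$ about its conditional mean with probability $\psi(\sigma u_j(w))_+/L$:
$$w\longmapsto w^*=w-\frac{2(\Omega(w-R_i))_j}{\Omega_{jj}}\,e_j.\tag{8}$$
Otherwise $T$ leaves $w$ unchanged. An update based on an accurate estimate lowers the expected loss by a definite amount. When no slope is large, the walk advances. The output is $\nu=t^*-\Gamma(R_n)$. Appendix A gives the parameters.

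### 3.3 Analytical Properties

We begin with convex costs.

**Theorem 3.2 (Convex costs).** *Suppose Assumption 3.1 holds. Let $c:\mathbb R^d\to[0,\infty]$ be convex and lower semicontinuous, with $c(\mu)<\infty$. The convex variant makes fewer than $nm$ evaluations and solves $n$ strongly convex problems. Its output satisfies*
$$\mathbb E\big[f(t^*-\nu)+c(\nu)\big]\le\alpha+c(\mu)+2\sqrt{\frac dn}+\frac{d(1+\ln n)}n+\frac{dn}m.$$
*For $\varepsilon\in(0,1)$, the last three terms total at most $\varepsilon$ for suitable $n,m$ with $nm=\tilde O(d^3\varepsilon^{-5})$.*

The left side is the usual counterfactual objective, and $\alpha+c(\mu)$ is its value for an oracle that subtracts the true shift. The error does not depend on the detector, the covariance or the size of the shift. Taking $c=0$ on a convex set and $c=\infty$ outside it gives the following.

**Corollary 3.3.** *Suppose Assumption 3.1 holds and $\mu$ lies in a known closed convex set $\mathcal C$. With $\tilde O(d^3\varepsilon^{-5})$ evaluations and polynomially many projections onto $\mathcal C$, CRUMB returns $\nu\in\mathcal C$ that clears the alarm with probability at least $1-\alpha-\varepsilon$.*

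For example, $\mathcal C$ may be a ball in any norm, intersected with sign or box constraints. There is no loss in its radius, although the normal region need not be convex or connected.

We next turn to the number of changed features.

**Theorem 3.4 (Sparse corrections).** *Suppose Assumption 3.1 holds and $\|\mu\|_0\le k$, for a known $k\in\{1,\dots,d\}$. Let $\varepsilon\in(0,1)$. With probability at least $1-\alpha-8\varepsilon$, the sparse variant returns a correction that clears the alarm and satisfies*
$$\|\nu\|_0\le k+\frac{9k}{\varepsilon}\sqrt{\kappa\ln(4d\kappa/\varepsilon)}.$$
*It makes $O\big(k^4\kappa^2\varepsilon^{-4}\ln^5(4d\kappa/\varepsilon)\big)$ evaluations and runs in time polynomial in $d$, $\kappa$ and $1/\varepsilon$.*

The theorem covers arbitrarily large shifts, and also shifts too small to be seen in any one feature. The point $t^*-\nu$ is a normal reference that agrees with the anomaly outside a small set. This is the kind of reference that the analysis of Qiu et al. (2026) presupposes.

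Finally, we show that one surrogate cannot give this guarantee. A method has $r$ *rounds* if it submits $r$ batches of points, each depending only on $t^*$, its random seed and the answers to earlier batches.

**Theorem 3.5 (Refitting is necessary).** *Let $\Sigma=I$, $1\le r<k\le d/2$ and $q\ge0$. Put*
$$N=\Big\lfloor\frac k{r+1}\Big\rfloor,\qquad \eta=\exp\Big(-\frac N{32(r+1)^2}\Big).$$
*Consider any method with $r$ rounds that always makes at most $Q$ evaluations. There are a detector with $\alpha\le(r+1)\eta$ and a shift $\mu\in\{0,1\}^d$ with $\|\mu\|_0\le k$ for which the following holds. The probability that the method clears the alarm with $\|\nu\|_0\le q$ is at most*
$$Qr\eta+e^{-N/300}+110\sqrt{q/d}.$$

LIME, KernelSHAP and BREAD have $r=1$, however their coefficients are turned into a correction without further evaluations. Estimating $\mu$ and subtracting it is the case $Q=0$. For large $k$, such methods need $e^{\Omega(k)}$ evaluations or $\Omega(d)$ changed features to succeed with probability $1/2$. On the same instances, with $\varepsilon$ fixed, Theorem 3.4 changes $O(k\sqrt{\log d})$ features.

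## 4 Extensions

### 4.1 Multi-Modal and Estimated Baselines

Since corrections can be verified, several references are easy to combine.

**Corollary 4.1.** *Suppose the in-control law is a mixture of $M$ known non-degenerate Gaussians, with overall false alarm rate $\alpha$, and the observation is an in-control draw plus a fixed shift. Then Corollary 3.3 and Theorem 3.4 hold with $O(M)$ times the work, where $\kappa$ is the maximum over the components. If the in-control law is only within total variation distance $\tau$ of this model, the failure probabilities increase by at most $2\tau$.*

*Proof.* Run CRUMB once per component, and keep any output that clears the alarm and meets the constraint. Conditionally on the true component, Assumption 3.1 holds with that component's false alarm rate. These rates average to $\alpha$. A model error of $\tau$ changes both $\alpha$ and the failure probability by at most $\tau$. ∎

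### 4.2 Independent Features

With independent features, neither Gaussianity nor additive faults are needed. The following is a direct adaptation of the greedy tampering of Mahloujifar and Mahmoody (2019). It covers faults such as shutdowns.

**Proposition 4.2.** *Suppose the in-control features are independent, with laws $P_j$ that can be sampled. Suppose that for each $j$ outside a fixed set of at most $k$ indices, $t^*_j$ has law $P_j$ and is independent of $(t^*_1,\dots,t^*_{j-1})$. For any $\lambda>0$, one can compute with $2dm$ evaluations a point $z$ such that*
$$\mathbb E\big[f(z)+\lambda\|z-t^*\|_0\big]\le\alpha+\lambda k+d/\sqrt m.$$

*Proof.* Given $z_1,\dots,z_{j-1}$, let $M_j(x)$ be the alarm probability when feature $j$ equals $x$ and the later features are drawn from the baseline. Let $\bar M_j$ be its mean under $P_j$. Estimate $M_j(t^*_j)$ and $\bar M_j$ from $m$ evaluations each. If the first estimate exceeds the second by more than $\lambda$, draw $z_j$ afresh from $P_j$. Otherwise put $z_j=t^*_j$.

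Each estimate has mean absolute error at most $1/(2\sqrt m)$, so
$$\mathbb E\big[M_j(z_j)+\lambda\mathbf 1\{z_j\ne t_j^*\}\big]\le\mathbb E\min\{M_j(t^*_j),\ \bar M_j+\lambda\}+1/\sqrt m.$$
The expected minimum is at most $\mathbb E\bar M_j$ for a fault-free feature, and at most $\mathbb E\bar M_j+\lambda$ for any feature. Sum over $j$, using $\bar M_1=\alpha$, $M_j(z_j)=\bar M_{j+1}$ for $j<d$, and $M_d(z_d)=f(z)$. ∎

## 5 Conclusion and Limitation

Under a Gaussian mean shift, the alarm of any detector can be cleared efficiently at a cost comparable to that of the fault. The tractability comes from the baseline, and requires no structure in the detector. It also requires evaluations to be chosen sequentially.

There are three main limitations. First, a correction explains the alarm but need not change the features that were physically shifted. It also need not be the smallest correction of the particular observation. Second, for dependent features we need a known Gaussian or Gaussian-mixture baseline and a shift that does not depend on the noise. Third, the polynomials and constants are large, and we report no numerical experiments. We do not know whether the factor $\sqrt\kappa$ can be removed in polynomial time.

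## Appendix A: Pseudocode

The convex variant is specified by (1), (2) and (4)–(6). The sparse variant uses
$$\Lambda=10\ln\frac{4d\kappa}\varepsilon,\qquad B=2k\sqrt{2\kappa\Lambda},\qquad \lambda=\frac\varepsilon B,\qquad L=\sqrt{2\ln(4/\lambda)},$$
$$n=\big\lceil4\lambda^{-2}(1+\ln\lambda^{-2})\big\rceil,\qquad J=\Big\lceil\frac{3L}\lambda\Big\rceil,\qquad m=\Big\lceil\frac{32L^2}{\lambda^2}\ln\frac{2d(n+J)}\varepsilon\Big\rceil.$$
For $1\le i<n$, its guesses are
$$v_{ij}=\operatorname{sign}(\bar\mu_{ij})\,(|\bar\mu_{ij}|-\tau_{ij})_+,\qquad \tau_{ij}=\sqrt{2\Lambda\Sigma_{jj}\,n/i},$$
and $v_0=v_1$.

1. Form the pieces (1). Compute $R_1$ by (2), set $i=1$, and let $\Gamma$ be the identity.
2. While $i<n$, perform one *iteration*:
   - Draw $m$ fresh points $w\sim\mathcal N_d(R_i,s_i\Sigma)$ and apply $\Gamma$ to each with fresh coins. For each $j$, let $\hat b_j$ be the average of $\min\{1,f(\Gamma(w))+\lambda\|\Gamma(w)-w\|_0\}\,\psi(u_j(w))$.
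   - If $|\hat b_j|>\lambda$ for some $j$, *update*: take the first such $j$, put $\sigma=\operatorname{sign}\hat b_j$, and replace $\Gamma$ by $\Gamma\circ T$. If this is the $J$-th update, give up.
   - Otherwise, *advance*: compute $R_{i+1}$ by (2) and increase $i$ by one.
3. Apply $\Gamma$ with fresh coins and return $\nu=t^*-\Gamma(R_n)$.

Each map $T$ keeps the values $R_i$ and $s_i$ with which it was created. Applying $\Gamma$ requires no evaluation of $f$.

## Appendix B: Analytical Results of the Proposed Method

At stage $i$, the *past* consists of $W_1,\dots,W_i$ and the Monte Carlo draws made so far. It does not include $t^*$ or the $\xi_l$. Below, $U$ is a standard normal variable with density $\varphi$.

**Lemma B.1 (Splitting).** *The pieces $W_i$ are independent $\mathcal N_d(\mu/n,\Sigma/n)$ vectors, and (3) holds.*

*Proof.* The pieces are jointly Gaussian with mean $\mu/n$, and
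$$\operatorname{Cov}(W_i,W_l)=\frac\Sigma{n^2}+\Big(\mathbf 1\{i=l\}-\frac1n\Big)\frac\Sigma n=\mathbf 1\{i=l\}\frac\Sigma n.$$
Hence $W_{i+1}$ is independent of the past. The vector $W_{i+1}+\sqrt{s_{i+1}}\,G$ has law $\mathcal N_d(\mu/n,s_i\Sigma)$, which gives (3). ∎

**Lemma B.2 (Smoothing).** *For measurable $F:\mathbb R^d\to[0,1]$, $i<n$ and $z,u\in\mathbb R^d$:*

1. $\nabla S_iF(z)=s_i^{-1/2}\,\mathbb E[F(z+\sqrt{s_i}G)\,\Omega G]$;
2. $|S_iF(z+u)-S_iF(z)|\le\|u\|/\sqrt{2\pi s_i}$;
3. $S_iF(z+u)\le S_iF(z)+\nabla S_iF(z)^\top u+\|u\|^2/(4s_i)$.

*Proof.* Part 1 follows by differentiating the Gaussian density. For $u\ne0$, put $h(x)=S_iF(z+xu)$ and $U=u^\top\Omega G/\|u\|$. The same differentiation gives
$$h'(x)=\frac{\|u\|}{\sqrt{s_i}}\,\mathbb E[FU],\qquad h''(x)=\frac{\|u\|^2}{s_i}\,\mathbb E[F\cdot(U^2-1)],$$
with $F$ evaluated at $z+xu+\sqrt{s_i}G$. Since $0\le F\le1$,
$$|\mathbb E[FU]|\le\mathbb EU_+=\frac1{\sqrt{2\pi}},\qquad \mathbb E[F\cdot(U^2-1)]\le\mathbb E(U^2-1)_+=2\varphi(1)<\frac12.$$
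Integrating over $x\in[0,1]$ proves parts 2 and 3. ∎

## Appendix C: Proofs

### C.1 Notation and Setup

Write $\|g\|_\Sigma=(g^\top\Sigma g)^{1/2}$, so that $g^\top u\le\|g\|_\Sigma\|u\|$. Write $\|u\|_*=\sum_j|u_j|\sqrt{\Omega_{jj}}$. The triangle inequality gives $\|u\|\le\|u\|_*$.

Let $W^\circ=W_1-\mu/n$. Then $\mathbb E S_1f(W^\circ)=\alpha$ and $\mathbb E\|W^\circ\|^2=d/n$. Since $s_1\ge1/2$, Lemma B.2 shows that $S_1f$ is Lipschitz with constant $1/\sqrt\pi<0.57$.

We also use
$$\sum_{i=1}^{n-1}\frac1{i(n-i)}\le\frac{2(1+\ln n)}n,\qquad \sum_{i=1}^{n-1}\frac1{\sqrt{i(n-i)}}\le\pi.\tag{9}$$
The first bound follows from partial fractions. For the second, the function $(x(n-x))^{-1/2}$ is convex with integral $\pi$ over $(0,n)$. Each term is at most its integral over $[i-\frac12,i+\frac12]$.

### C.2 Proof of Theorem 3.2

*First step.* Put $a=\sqrt{n/d}$. We have $v_0-\bar\mu_1=-nR_1$ and $\mu-\bar\mu_1=-nW^\circ$. Comparing $v_0$ with $\mu$ in (6) gives
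$$\frac{c(v_0)}n+\frac a2\|R_1\|^2\le\frac{c(\mu)}n+\frac a2\|W^\circ\|^2.$$
By the Lipschitz bound,
$$S_1f(R_1)\le S_1f(W^\circ)+\|W^\circ\|+\|R_1\|\le S_1f(W^\circ)+\|W^\circ\|+\frac1{2a}+\frac a2\|R_1\|^2.$$
Adding these inequalities and taking expectations yields
$$\mathbb E\Big[S_1f(R_1)+\frac{c(v_0)}n\Big]\le\alpha+\frac{c(\mu)}n+2\sqrt{\frac dn}.\tag{10}$$

*Later steps.* Fix $1\le i<n$. Write $g=\nabla S_if(R_i)$, $e=\mu-v_i$ and $\rho=1/(n-i)$. By (3) and Lemma B.2,
$$\mathbb E[S_{i+1}f(R_{i+1})\mid\text{past}]\le S_if(R_i)+\frac1n\Big(g^\top e+\frac\rho4\|e\|^2\Big).\tag{11}$$
The objective in (5) is $\rho$-strongly convex in $\|\cdot\|$. Its value at $\mu$ therefore exceeds its minimum by at least $\rho\|e\|^2/2$. Dropping a non-negative term, we get
$$\hat g_i^\top e+c(v_i)\le c(\mu)+\frac\rho2\|\mu-\bar\mu_i\|^2-\frac\rho2\|e\|^2.$$
Also $(g-\hat g_i)^\top e\le\|g-\hat g_i\|_\Sigma^2/\rho+\rho\|e\|^2/4$. Hence
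$$g^\top e+\frac\rho4\|e\|^2+c(v_i)\le c(\mu)+\frac\rho2\|\mu-\bar\mu_i\|^2+\frac1\rho\|g-\hat g_i\|_\Sigma^2.\tag{12}$$

We have $\mathbb E\|\mu-\bar\mu_i\|^2=dn/i$. By Lemma B.2, $\hat g_i$ is conditionally unbiased for $g$, so
$$\mathbb E\|g-\hat g_i\|_\Sigma^2\le\frac{\mathbb E\|G\|^2}{ms_i}=\frac d{ms_i}.$$
Combining (11) and (12) gives
$$\mathbb E\Big[S_{i+1}f(R_{i+1})+\frac{c(v_i)}n\Big]\le\mathbb E S_if(R_i)+\frac{c(\mu)}n+\frac d{2i(n-i)}+\frac dm.$$

Sum over $i$, add (10), and apply (9). Finally, $S_nf(R_n)=f(t^*-\nu)$, and $c(\nu)\le n^{-1}\sum_ic(v_i)$ by convexity. This proves the inequality.

For the last claim, take $n$ of order $d\varepsilon^{-2}\ln(2d/\varepsilon)$ and $m=\lceil3dn/\varepsilon\rceil$. ∎

### C.3 Proof of Theorem 3.4

We first show that a large slope can be exploited, and that small slopes make the drift harmless.

**Lemma C.1 (Updates).** *At stage $i$, for any $j$ and $\sigma\in\{-1,1\}$,*
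$$S_iF_{\Gamma\circ T}(R_i)\le S_iF_\Gamma(R_i)-(\sigma b_j-0.4\lambda)/L.$$

*Proof.* Let $w\sim\mathcal N_d(R_i,s_i\Sigma)$, so that $u_j(w)$ is standard normal. The map (8) is a reflection about $R_i$ in the inner product defined by $\Omega$. It is therefore an involution that preserves the law of $w$. Also $u_j(w^*)=-u_j(w)$.

Put $p(w)=\psi(\sigma u_j(w))_+/L$. Since $w^*$ and $w$ differ in at most one feature,
$$F_{\Gamma\circ T}(w)\le(1-p(w))F_\Gamma(w)+p(w)\big(F_\Gamma(w^*)+\lambda\big).$$
By invariance, $\mathbb E[p(w)F_\Gamma(w^*)]=\mathbb E[p(w^*)F_\Gamma(w)]$. Moreover,
$$p(w)-p(w^*)=\sigma\psi(u_j(w))/L,\qquad \mathbb Ep(w)\le\mathbb EU_+/L<0.4/L.$$
Taking expectations proves the claim. ∎

**Lemma C.2 (Advances).** *At stage $i$, suppose $|b_j|\le5\lambda/4$ for all $j$, and $\|\mu-v_i\|_*\le B\sqrt{n/i}$. Then*
$$\mathbb E[S_{i+1}F_\Gamma(R_{i+1})\mid\text{past}]\le S_iF_\Gamma(R_i)+\Delta_i,\qquad \Delta_i=\frac{3\varepsilon}{2\sqrt{i(n-i)}}+\frac{B^2}{4i(n-i)}.$$

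*Proof.* By Lemma B.2,
$$\partial_jS_iF_\Gamma(R_i)=\sqrt{\Omega_{jj}/s_i}\;\mathbb E[F_\Gamma(w)u_j(w)].$$
Since $0\le F_\Gamma\le1$, clipping changes this expectation by at most $\mathbb E(U-L)_+\le e^{-L^2/2}=\lambda/4$. Hence
$$|\partial_jS_iF_\Gamma(R_i)|\le\tfrac32\lambda\sqrt{\Omega_{jj}/s_i}.$$
The vector $u=(\mu-v_i)/n$ satisfies $\|u\|_*/\sqrt{s_i}\le B/\sqrt{i(n-i)}$. Apply (3) and part 3 of Lemma B.2, using $\lambda B=\varepsilon$. ∎

*Parameters.* Put $y=\lambda^{-2}=8k^2\kappa\Lambda/\varepsilon^2\ge1$. The function $(1+\ln x)/x$ decreases for $x\ge1$. At $x=4y(1+\ln y)$ we have $1+\ln x\le4(1+\ln y)$. Consequently,
$$(1+\ln n)/n\le\lambda^2.\tag{13}$$
Also $n\le5y^2$. Using $k\le d$ and $\Lambda^2\le3e^{\Lambda/2}$, we obtain
$$dn\,e^{-\Lambda}\le960\,d^5\kappa^2\varepsilon^{-4}e^{-\Lambda/2}\le\varepsilon.\tag{14}$$

*Bad events.* Say that a *mishap* occurs in either of two cases:

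- on reading some $W_i$ with $i<n$, we have $|\bar\mu_{ij}-\mu_j|>\tau_{ij}$ for some $j$;
- in some iteration, $|\hat b_j-b_j|>\lambda/4$ for some $j$.

The first case has probability at most $dn\,e^{-\Lambda}\le\varepsilon$, by the Gaussian tail bound and (14). There are fewer than $n+J$ iterations. By Hoeffding's inequality, the second case has probability at most
$$2d(n+J)\exp\big(-m\lambda^2/(32L^2)\big)\le\varepsilon.$$

As long as no mishap has occurred, $v_i$ is supported on the support of $\mu$, and $|v_{ij}-\mu_j|\le2\tau_{ij}$. Therefore
$$\|\mu-v_i\|_*\le2k\sqrt{2\kappa\Lambda\,n/i}=B\sqrt{n/i}.\tag{15}$$

*Potential.* Before any mishap, define
$$\Psi=S_iF_\Gamma(R_i)+\frac\lambda{3L}\times(\text{number of updates so far}).$$
From the first mishap onwards, set $\Psi=0$. This can only lower $\Psi$.

Initially $F_\Gamma=f$ and $R_1=W^\circ+(\mu-v_1)/n$. Without a mishap, (13) and (15) give $\|R_1-W^\circ\|\le B/\sqrt n\le\varepsilon$. The initial expectation of $\Psi$ is thus at most $\alpha+0.57\varepsilon$.

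Now consider an iteration with no mishap so far, and condition on its Monte Carlo draws.

- In an update, $\sigma b_j\ge3\lambda/4$. By Lemma C.1, the first term of $\Psi$ falls by at least $0.35\lambda/L$. Hence $\Psi$ does not increase.
- In an advance, all $|b_j|\le5\lambda/4$. By Lemma C.2 and (15), the conditional expectation of $\Psi$ increases by at most $\Delta_i$.

The method advances from each stage at most once, and the number of iterations is bounded. By (9) and (13), the final value of $\Psi$ satisfies
$$\mathbb E\Psi_{\rm end}\le\alpha+0.57\varepsilon+\sum_{i=1}^{n-1}\Delta_i\le\alpha+0.57\varepsilon+\frac{3\pi}2\varepsilon+\frac{\varepsilon^2}2\le\alpha+6\varepsilon.$$

*Conclusion.* Put $Y=1$ if a mishap occurs or the method gives up. Otherwise put
$$Y=\min\big\{1,\ f(\Gamma(R_n))+\lambda\|\Gamma(R_n)-R_n\|_0\big\}.$$
If the method gives up without a mishap, then $\Psi_{\rm end}\ge J\lambda/(3L)\ge1$. If it finishes without a mishap, then $\Psi_{\rm end}\ge F_\Gamma(R_n)$, which is the mean of $Y$ over the final coins. Therefore
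$$\mathbb P(Y=1)\le\mathbb EY\le\mathbb E\Psi_{\rm end}+\mathbb P(\text{mishap})\le\alpha+8\varepsilon.$$

When $Y<1$, the point $\Gamma(R_n)$ is normal and differs from $R_n$ in fewer than $1/\lambda$ features. In addition, $R_n=t^*-\bar v$ differs from $t^*$ only on the support of $\mu$. Hence $\|\nu\|_0\le k+B/\varepsilon$, and $B\le9k\sqrt{\kappa\ln(4d\kappa/\varepsilon)}$.

The number of evaluations is at most $(n+J)m=O(y^2\Lambda^3)$, which is the stated bound. Each application of $\Gamma$ involves at most $J$ explicit maps, so the running time is polynomial. ∎

### C.4 Proof of Theorem 3.5

*The instance.* Take $N$ disjoint groups of $D=\lfloor d/N\rfloor$ features. Since $k\le d/2$, we have $D\ge2(r+1)$, and so
$$D':=D-r-1\ge d/(4N).$$
Independently in each group $a$, choose distinct features $j(a,1),\dots,j(a,r+1)$ uniformly at random. Let $\mu$ be the indicator of all chosen features. Put $\gamma=1/(4(r+1))$ and
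$$h_l(z)=\frac1N\,\#\{a:z_{j(a,l)}>0\}.$$
Let $f_l(z)=1$ if $h_{l'}(z)>\frac12+l'\gamma$ for some $l'\le l$, and $f_l(z)=0$ otherwise. The detector is $f=f_{r+1}$.

By Hoeffding's inequality, every such detector has $\alpha\le(r+1)e^{-2N\gamma^2}\le(r+1)\eta$. It suffices to bound the success probability averaged over the random instance.

*Each round reveals one layer.* Consider a simulated run in which round $l$ is answered by $f_l$. Its points in round $l$ are determined by $t^*$, the seed, and the features $j(\cdot,l')$ with $l'<l$. Condition on these.

The groups remain independent. Within each group, $j(a,l),\dots,j(a,r+1)$ are exchangeable, because the law of $t^*$ depends only on the set of chosen features. Thus, for a point $z$ of round $l$ and any $l'>l$, the difference $h_{l'}(z)-h_l(z)$ is an average of $N$ independent centred variables in $[-1,1]$. It exceeds $\gamma$ with probability at most $e^{-N\gamma^2/2}=\eta$.

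If none of these differences exceeds $\gamma$, then any later test that fires at $z$ forces test $l$ to fire. In that case $f(z)=f_l(z)$. The real and simulated runs therefore coincide except with probability at most $Qr\eta$.

*The last layer stays hidden.* Let $\mathcal D$ be the set of features changed by the simulated run, replaced by the empty set if it has more than $q$ elements. It is determined by $t^*$, the seed and the first $r$ layers. Given these, $j(a,r+1)=j$ with probability
$$p_j=e^{t^*_j}\Big/\sum_{j'}e^{t^*_{j'}},$$
where $j$ and $j'$ range over the $D'+1$ remaining features of group $a$. Put $p_j=0$ for all other features.

Given all layers, $t^*_{j(a,r+1)}$ is $\mathcal N(1,1)$ and the $D'$ unshifted features of the group are independent $\mathcal N(0,1)$. By the arithmetic–harmonic mean inequality,
$$\mathbb E\sum_{j\in\text{group }a}p_j^2=\mathbb E\,p_{j(a,r+1)}\le\mathbb E e^{1+U}\cdot\frac{\mathbb Ee^{-U}}{D'}=\frac{e^2}{D'}.$$
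Let $H$ be the number of last-layer features in $\mathcal D$. By the Cauchy–Schwarz inequality,
$$\mathbb EH=\mathbb E\sum_{j\in\mathcal D}p_j\le\sqrt{qNe^2/D'}\le2eN\sqrt{q/d}.$$
Markov's inequality gives $\mathbb P(H\ge N/20)\le110\sqrt{q/d}$.

*Conclusion.* Each shifted feature is positive with probability $\mathbb P(U>-1)>0.841$. By Hoeffding's inequality, $h_{r+1}(t^*)\ge0.8$ except with probability $e^{-N/300}$. Every normal point has $h_{r+1}\le3/4$.

Suppose the two runs coincide and $h_{r+1}(t^*)\ge0.8$. Then clearing the alarm with at most $q$ changes requires $H\ge N/20$. Adding the three probabilities completes the proof. ∎
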